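# When Does Minibatching Help Stochastic Mirror Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of relative stochastic gradient descent (relSGD) measures gradient noise by its effect on a mirror step. We ask whether noise of this kind averages out: are $k$ rounds of $\tau$ parallel gradients worth $k\tau$ sequential ones? In general they are worth only $k$. We prove this for every algorithm, already for linear objectives, when the reference function is the entropy or $\|x\|_p^p/p$ with $1<p<2$. The threshold $p=2$ is exact. If each term of the objective is relatively smooth, however, a new method attains linear speedup for every reference function and every feasible set. Finally, for unconstrained problems we find the sharp rate at which a minibatch reduces the noise, in terms of the symmetry measure of the Bregman distance.

## 1 Introduction

Minibatching is the standard way to run a stochastic gradient method on many processors. Its justification is that an average of $\tau$ independent gradients has $\tau$ times smaller variance. This is a fact about the Euclidean norm, and relatively smooth optimization [2, 3, 4] was designed to work without norms.

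We study the problem
$$\min_{x\in Q}\ f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$
where $Q\subseteq\mathbb R^n$ is closed and convex, and $f$ is convex and $L$-smooth relative to a reference function $h$.

### 1.1 Noise without a norm

Let $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$, and denote the mirror step by
$$\boxed{T_\ell(x,g)=\operatorname*{argmin}_{u\in Q}\ \{\langle g,u\rangle+\ell D_h(u,x)\}.}$$
The method relSGD of Hanzely and Richtárik [1] iterates this step with $g=\nabla f_i(x)$ for a uniformly random $i$. Their Assumption 5.1 bounds the *noise level*
$$V(x,\ell)=\ell\,\mathbf E\big\langle\nabla f(x)-g,\ T_\ell(x,g)-T_\ell(x,\nabla f(x))\big\rangle\tag{2}$$
by a constant $\sigma^2$. If $D_h(x_*,x_0)\le D_0$ for a minimizer $x_*$, then $k$ steps give expected error at most
$$\frac{LD_0}{k}+2\sigma\sqrt{\frac{D_0}{k}}.\tag{3}$$

Their minibatch result [1, Corollary 5.8] replaces $\sigma^2$ by $\sigma^2/\tau$, but it assumes a strongly convex $h$ and bounded Euclidean variance. Can $\sigma^2$ be replaced by $\sigma^2/\tau$ under the relative assumptions alone, either by minibatching or by some other method?

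### 1.2 Contributions

The table gives the noise term after $k$ rounds of $\tau$ gradients. Constants may depend on $p$.

| Setting | Method | Noise term | Result |
|---|---|---|---|
| Power $h$ with $1<p<2$ on a polytope, or entropy on a simplex | any | $\Omega(\sigma\sqrt{D_0/k})$ | Theorems 3.2, 3.3 |
| Power $h$ with $p\ge2$ | minibatch relSGD | $O(\sigma\sqrt{D_0/(\tau k)})$ | Proposition 3.4 |
| Any $h$ and $Q$, relatively smooth terms | Algorithm 1 | $O(\sigma\sqrt{D_0/(\tau k)})$ | Theorem 4.3 |
| $Q=\mathbb R^n$, symmetry measure at least $\alpha_p$ | minibatch relSGD | $O(\sigma\sqrt{D_0/(\tau^{p-1}k)})$ | Theorem 5.2 |

**No speedup in general.** Under the assumptions of relSGD, no method with $\tau$ processors improves the worst-case noise term of a single processor by more than a constant factor. This also holds for the term $\sigma^2/(\mu k)$ under relative strong convexity. For power reference functions, the hard problems have dimension polynomial in $k\tau$.

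**Linear speedup for smooth terms.** If every $f_i$ is relatively smooth, full speedup is possible without strong convexity or symmetry of $h$. In the Euclidean theory, smoothness of the average suffices for linear speedup. In the relative theory, the gap between the two hypotheses is the entire factor $\tau$.

**The value of symmetry.** Suppose there are no constraints and $D_h$ is at least as symmetric as the Bregman distance of $|t|^p$, where $1<p<2$. Then a minibatch divides (2) by $\tau^{p-1}$, up to a constant, and this exponent is sharp.

### 1.3 Related work on relatively smooth optimization

The closest result is [1, Corollary 5.8]. Dragomir, Even and Hendrikx [5] and Hendrikx [6] introduced other norm-free variances and analyzed sequential methods under them. We know of no earlier parallel speedup, or obstruction to one, for a noise level such as (2) and general $h$. We do not try to improve the term $LD_0/k$; see the lower bounds in [7, 8].

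Algorithm 1 pairs a stale gradient with the Bregman distance from the point where it was computed. This idea appears in Bregman Finito/MISO [9] and in the asynchronous method of Chraibi et al. [10], and is related to stochastic majorization-minimization [11]. The envelope in our analysis is a relative of the function $f_\eta$ in [6]. What we add is an argument that never has to bound the noise of a stale gradient.

### 1.4 Related work on parallel optimization

Linear speedup for smooth problems with bounded variance was established by Dekel et al. [12]. Lower bounds on the number of rounds go back to Nemirovski [13]; see also [14, 15, 16]. In those bounds, the part that resists parallelization comes from an objective that is hard even with exact gradients. Our objectives can be minimized with one exact gradient.

Our construction uses Nemirovski's maximum of shifted linear functions, a rare informative sample as in [17], and the polynomial set system of [18]. Theorem 5.2 is a Bregman version of the von Bahr–Esseen inequality [19], obtained by the martingale argument familiar from uniformly smooth spaces [20]. Symmetry measures of power functions are studied in [21].

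## 2 Relative Noise and Parallel Methods

### 2.1 Assumptions

The functions $f_i$ and $h$ are continuously differentiable, and $h$ is strictly convex. A minimizer $x_*$ exists, $D_h(x_*,x_0)\le D_0$, and for some $0\le\mu\le L$,
$$\mu D_h(u,x)\le D_f(u,x)\le LD_h(u,x)\qquad(u,x\in Q).$$
We assume that the steps we write down exist. If $h$ is differentiable only on the relative interior of $Q$, as the entropy is, base points and steps are understood to lie there. The symbol $C_p$ denotes constants depending only on $p$.

**Assumption 2.1.** There is $\sigma>0$ such that $V(x,\ell)\le\sigma^2$ for all $x\in Q$ and all positive $\ell\ge L$.

In [1] this is required only for the iterates and stepsizes actually used. Requiring it everywhere makes our lower bounds stronger.

### 2.2 One step of relSGD

Let $g$ be any unbiased estimator of $\nabla f(x)$, and let $x^+=T_\ell(x,g)$. The proof of [1, Lemma 5.2] shows that
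$$\begin{aligned}\mathbf Ef(x^+)-f(x_*)\le{}&(\ell-\mu)D_h(x_*,x)-\ell\,\mathbf ED_h(x_*,x^+)\\&+\mathbf E\big[\langle\nabla f(x)-g,x^+-x\rangle-(\ell-L)D_h(x^+,x)\big].\end{aligned}\tag{4}$$
For a single sample, unbiasedness gives
$$\mathbf E\langle\nabla f(x)-g,x^+-x\rangle=V(x,\ell)/\ell.\tag{5}$$
Summing (4) with $\ell=L+\sigma\sqrt{k/D_0}$ gives (3) for the average of the iterates. For $\mu>0$, [1, Lemma 5.7] gives the rate $O\big(L^2D_0/(\mu k^2)+\sigma^2/(\mu k)\big)$.

### 2.3 Parallel methods

**Definition 2.2.** A *$(k,\tau)$-method* is a randomized algorithm that knows $Q$, $h$, $x_0$ and all constants, and works in $k$ rounds. In each round it uses earlier answers to choose $\tau$ pairs $(i,x)$ with $x\in Q$, and receives $f_i(x)$ and $\nabla f_i(x)$ for each pair. It then returns $\hat x\in Q$. Its *error* is $\mathbf Ef(\hat x)-f(x_*)$.

Throughout, $N=k\tau$.

## 3 Limits of Parallel Speedup

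In our hard problems, all terms but one equal the same convex function, which discloses one letter of a hidden word per round. The remaining term corrects the average and is rarely seen. Its gradient is large, but it mostly pushes down coordinates that are already close to zero. Such a push barely moves the iterate, so the noise level stays bounded.

### 3.1 Construction

Set $m=8N$ and $R=k+1$. Take $0<\gamma\le1/8$ and an alphabet $\mathbb F$ with $B\ge8(N+1)/\gamma$ letters. Put $\Gamma=3R\gamma$.

Suppose each word $s\in\mathbb F^R$ has vectors $a_r=a_r^s\in\mathbb R^n$, $1\le r\le R$, such that $a_r$ depends only on $s_1,\dots,s_r$ and the following hold.

- **(H1)** For $x\in Q$ and fixed $s_1,\dots,s_{r-1}$, the numbers $\langle a_r,x\rangle$, indexed by $s_r\in\mathbb F$, are nonnegative and sum to at most $1$.
- **(H2)** For $x\in Q$ and all $r$, $\ \langle a_R,x\rangle\le\langle a_r,x\rangle+\gamma$.
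- **(H3)** Some $x^s\in Q$ satisfies $\langle a_R,x^s\rangle=1$.

Define
$$\phi_r(x)=-2\langle a_r,x\rangle-3\gamma r\quad(r<R),\qquad\phi_R(x)=-\langle a_R,x\rangle-3\gamma R,$$
and their smoothed maximum
$$F(x)=\max\Big\{\sum_{r=1}^R\lambda_r\phi_r(x)-\frac\gamma2\|\lambda\|_2^2\ :\ \lambda\ge0,\ \sum_r\lambda_r=1\Big\}.$$
The maximizer $\lambda(x)$ is the Euclidean projection of $\phi(x)/\gamma$ onto the simplex. Hence $F$ is convex and continuously differentiable, with $\nabla F=\sum_r\lambda_r\nabla\phi_r$.

Call $r$ *active* at $x$ if $\lambda_r(x)>0$. For such $r$, optimality gives $\phi_r-\gamma\lambda_r\ge\phi_j-\gamma\lambda_j$, and therefore
$$\phi_r(x)>\phi_j(x)-\gamma\quad\text{for all }j.\tag{6}$$

Given $\mu\ge0$ and an index $i_*$, set
$$f=-\langle a_R,\cdot\rangle+\mu h,\qquad f_i=F+\mu h\quad(i\ne i_*),\qquad f_{i_*}=mf-(m-1)(F+\mu h).$$
This is a problem of the form (1) with $L=\mu$. The common gradient $g=\nabla F(x)+\mu\nabla h(x)$ has bias
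$$b=\nabla f(x)-g=\sum_{r<R}\lambda_r(x)\,(2a_r-a_R),\tag{7}$$
and $\nabla f_{i_*}(x)=g+mb$.

### 3.2 Key lemma

**Lemma 3.1.** Assume (H1)–(H3) and $0\le\mu h\le1/2$ on $Q$.

(a) Every $(k,\tau)$-method has error at least $1/4$ for some $s$ and $i_*$.

(b) If $r<R$ is active at $x\in Q$, then $\langle a_r,x\rangle\le\Gamma$ and $\langle a_R,x\rangle\le\Gamma$.

(c) With $y=T_\ell(x,g)$ and $y'=T_\ell(x,g+mb)$, we have $V(x,\ell)=\ell(1-1/m)\langle b,y-y'\rangle$.

*Proof.* (a) For $j\le k$, define $F_j$ as $F$, but using only $\phi_1,\dots,\phi_j$. Suppose $x\in Q$ and $\langle a_j,x\rangle\le\gamma$. For $r>j$ we then have
$$\phi_r(x)\le-3\gamma(j+1)\le\phi_j(x)-\gamma,$$
so $r$ is inactive by (6). Thus $F$ and $F_j$ have the same value and gradient at $x$.

Draw $s$ and $i_*$ uniformly and independently. Consider an auxiliary run of the method in which every query of round $j$ is answered using $F_j+\mu h$. Regard its output as a point of round $R$.

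This run is independent of $i_*$, so it queries $i_*$ with probability at most $N/m=1/8$. Its points of round $j$ depend only on $s_1,\dots,s_{j-1}$ and the internal randomness. By (H1) and Markov's inequality, each such point satisfies $\langle a_j,x\rangle>\gamma$ with probability at most $1/(B\gamma)$. Over all $N+1$ points, these probabilities sum to at most $1/8$.

With probability at least $3/4$, none of these events occurs. By induction on the rounds, the true run then coincides with the auxiliary one. In that case $f(\hat x)\ge-\gamma\ge-1/8$, while $f(x^s)\le-1/2$. The error averaged over $(s,i_*)$ is therefore at least $\frac34\cdot\frac38>\frac14$.

(b) By (6) with $j=R$, and then by (H2),
$$2\langle a_r,x\rangle<\langle a_R,x\rangle+3\gamma(R-r)+\gamma\le\langle a_r,x\rangle+(3R-1)\gamma.$$
This gives $\langle a_r,x\rangle\le\Gamma-\gamma$, and (H2) gives the other bound.

(c) The vector $\nabla f(x)-\nabla f_i(x)$ equals $b$ with probability $1-1/m$, and $(1-m)b$ otherwise. Substitute this into (2). ∎

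It remains to choose $Q$ and $h$ so that the noise level is small.

### 3.3 Power reference functions: $1<p<2$

**Theorem 3.2 (No speedup).** Let $1<p<2$, $h(x)=\|x\|_p^p/p$, $x_0=0$, $k,\tau\ge1$ and $\sigma>0$. In each case below there is a polytope $Q\subset\mathbb R^n$ with nonempty interior and $n\le(2k\tau)^{C_p}$, on which every $(k,\tau)$-method has the stated error for some problem satisfying Assumption 2.1.

(i) For any given $D_0>0$, with $f$ linear, the error is at least $\displaystyle\frac{\sqrt{p-1}}{20}\,\sigma\sqrt{\frac{D_0}k}$.

(ii) For any given $\mu>0$, with $L=\mu$, the error is at least $\displaystyle\frac{p-1}{176}\,\frac{\sigma^2}{\mu k}$.

*Proof.* We build a normalized instance and rescale it at the end.

**Step 1: the polytope.** Let $\kappa=1/(p-1)>1$. Define $\Gamma$, and with it $\gamma=\Gamma/(3R)\le1/8$, by
$$(16\kappa m\Gamma)^{2-p}=1/m.\tag{8}$$
Let $B$ be the least prime with $B\ge8(N+1)/\gamma$, and let $\mathbb F$ be the field with $B$ elements. Index the coordinates by $(r,t,v)\in\{1,\dots,R\}\times\mathbb F^2$. Then $n=RB^2\le(2N)^{C_p}$ by Bertrand's postulate.

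Let $P_r^s(t)=s_1t^{r-1}+\dots+s_r$. Define $a_r^s$ to equal $1/B$ at the $B$ coordinates $(r,t,P_r^s(t))$, and zero elsewhere. Set
$$Q=\Big\{x\ge0:\ \sum_vx^{(r,t,v)}\le1\ \text{ for all }r,t,\quad\langle a_R^s-a_r^s,x\rangle\le\gamma\ \text{ for all }s,r\Big\}.$$
This polytope contains $[0,1/B]^n$.

Condition (H2) holds by definition. Condition (H1) holds because $P_r^s(t)$ runs through $\mathbb F$ as $s_r$ does. For (H3), take $x^s=B\sum_ra_r^s$. It satisfies the first family of constraints, and $\langle a_r^s,x^s\rangle=1$ for all $r$. For $s'\ne s$, the polynomials $P_R^{s'}$ and $P_R^s$ agree at fewer than $R$ points, so $\langle a_R^{s'},x^s\rangle\le R/B\le\gamma$. Thus $x^s\in Q$.

For now use $h(x)=\|x\|_p^p/(pB)$, so that $D_h(x,0)=h(x)\le R$ on $Q$. Take $\mu=0$ in case (i) and $\mu=1/(2R)$ in case (ii). Lemma 3.1 applies. We claim that
$$V(x,\ell)\le11\kappa\quad\text{for all }x\in Q\text{ and all positive }\ell\ge\mu.\tag{9}$$

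**Step 2: stability of the mirror step.** Fix $x$ and put $\eta=1/\ell$. We may assume that some $r<R$ is active at $x$, since otherwise $b=0$. Let $I$ consist of $R$ and the indices active at $x$. Define the seminorm
$$\|u\|_I=\max_{r\in I}|\langle a_r,u\rangle|.$$
It is at most $1$ on $Q$, and $\|x\|_I\le\Gamma$ by Lemma 3.1(b).

For scalars $u,v\ge0$, the mean value theorem gives
$$(u-v)^2\le\kappa\,(u^{p-1}-v^{p-1})(u-v)\,(u+v)^{2-p}.$$
Take square roots and average over the support of $a_r$. The Cauchy–Schwarz inequality and the concavity of $t^{2-p}$ then give, for $u,v\in Q$,
$$\|u-v\|_I^2\le\kappa\,\langle\nabla h(u)-\nabla h(v),u-v\rangle\,\|u+v\|_I^{2-p}.$$

Now let $u=T_\ell(z,d)$ and $v=T_\ell(z,d+c)$, where $z\in Q$ and $|\langle c,\cdot\rangle|\le K\|\cdot\|_I$. Adding the two optimality conditions gives $\langle\nabla h(u)-\nabla h(v),u-v\rangle\le\eta\langle c,u-v\rangle$. Consequently,
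$$\|u-v\|_I\le\kappa\eta K\,\|u+v\|_I^{2-p}\le2\kappa\eta K.\tag{10}$$
We can take $K=2$ for $c=\nabla F(x)$, and $K=3m$ for $c=mb$.

**Step 3: the noise level.** Put $z=(1-\eta\mu)^\kappa x\in Q$. Then $\nabla h(z)=(1-\eta\mu)\nabla h(x)$, so the points in Lemma 3.1(c) are
$$y=T_\ell(z,\nabla F(x)),\qquad y'=T_\ell(z,\nabla F(x)+mb).$$
Since $z=T_\ell(z,0)$ and $\|z\|_I\le\Gamma$, inequality (10) gives $\|y\|_I\le\Gamma+4\kappa\eta$.

Suppose first that $\eta\ge\Gamma$. By (7), (H1) and (H2), we have $\langle b,y\rangle\le2\|y\|_I$ and $\langle b,y'\rangle\ge-\gamma$. Hence
$$\langle b,y-y'\rangle\le3\Gamma+8\kappa\eta\le11\kappa\eta.$$

Suppose next that $\eta<\Gamma$. Then $\|y\|_I\le5\kappa\Gamma$, and the last bound in (10) gives $\|y-y'\|_I\le6\kappa m\Gamma$. So $\|y+y'\|_I\le16\kappa m\Gamma$. The first bound in (10), together with (8), now gives
$$\|y-y'\|_I\le3\kappa\eta m\,(16\kappa m\Gamma)^{2-p}=3\kappa\eta.$$
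Hence $\langle b,y-y'\rangle\le9\kappa\eta$. In both cases, Lemma 3.1(c) proves (9).

**Step 4: constants and scaling.** The error is at least $1/4$, with $\sigma^2=11\kappa$ and $D_0=R\le2k$. In case (i), $\sigma\sqrt{D_0/k}\le\sqrt{22\kappa}$. In case (ii), $\sigma^2/(\mu k)\le44\kappa$. This proves both inequalities for the normalized instance.

Multiply $h$ by $c>0$ and all $f_i$ by $c'>0$. Then $D_0$, $\mu$, $\sigma^2$ and the error are multiplied by $c$, $c'/c$, $c'^2/c$ and $c'$, respectively. Both inequalities are preserved, and any prescribed pair $(\sigma,D_0)$ or $(\sigma,\mu)$ can be reached. A dilation of the variables then turns $ch$ into $\|x\|_p^p/p$. ∎

By Section 2.2, relSGD with one sample per round matches both noise terms up to a factor depending on $p$.

### 3.4 Entropy on the simplex

The same conclusion holds in the most common mirror descent setup, in a higher dimension.

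**Theorem 3.3.** For all $k,\tau\ge1$ and $\sigma>0$ there is $n$ with the following property. Let $Q$ be the unit simplex in $\mathbb R^n$, let $h(x)=\sum_jx^{(j)}\log x^{(j)}$, let $x_0$ be uniform, and let $D_0=\log n$. Every $(k,\tau)$-method has error at least $\frac1{22}\sigma\sqrt{D_0/k}$ on some problem with linear $f$ that satisfies Assumption 2.1.

*Proof.* Take $\mu=0$, $\Gamma=m^{-4}$, $\gamma=\Gamma/(3R)$ and $B=m^7$. This is admissible, since $8(N+1)/\gamma=24R(N+1)m^4\le\frac32m^6$. Index the $n=B^R$ coordinates by words, and let $a_r$ be the indicator of the words beginning with $s_1,\dots,s_r$. Conditions (H1)–(H3) are immediate.

Fix $x$ with $b\ne0$ and put $\eta=1/\ell$. Let $A$ be the support of $a_r$ for the smallest active $r$, and write $x(A)$ for the mass of $x$ on $A$. Lemma 3.1(b) gives $x(A)\le\Gamma$. Both $-\nabla F(x)$ and $b$ vanish outside $A$ and have entries in $[0,2]$.

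The steps are $y\propto xe^{-\eta\nabla F(x)}$ and $y'\propto ye^{-\eta mb}$, coordinatewise. Hence $y(A)\le\min\{1,\Gamma e^{2\eta}\}$ and $y'\ge e^{-2\eta m}y$. By Lemma 3.1(c),
$$V(x,\ell)\le\frac2\eta\,y(A)\min\{1,2\eta m\}\le\min\Big\{\frac2\eta,\ \frac{4e^{2\eta}}{m^3}\Big\}\le\frac2{\log m}.$$
For the last inequality, use the first entry if $\eta\ge\log m$ and the second otherwise.

With $\sigma^2=2/\log m$ and $D_0=7R\log m$, we get $\sigma^2D_0/k\le28$. Apply Lemma 3.1(a) and rescale the $f_i$. ∎

### 3.5 Power reference functions: $p\ge2$

The restriction $p<2$ in Theorem 3.2 is necessary.

**Proposition 3.4.** Let $h(x)=\|x\|_p^p/p$ with $p\ge2$, let $Q$ have nonempty interior, and let Assumption 2.1 hold. Put $\bar\sigma^2=(p-1)\sigma^2/\tau$. Run $k$ steps of relSGD with minibatches of size $\tau$ and $\ell=2L+\bar\sigma\sqrt{k/D_0}$. The average of the iterates has error at most $2LD_0/k+2\bar\sigma\sqrt{D_0/k}$.

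*Proof.* Let $x$ be an interior point of $Q$ with no zero coordinate, and let $\xi=\nabla f(x)-\nabla f_i(x)$. Near $x$, the map $\nabla h$ is a diffeomorphism, and for large $\ell$ the constraint is inactive in (2). Letting $\ell\to\infty$ gives $\mathbf E\langle\xi,\nabla^2h(x)^{-1}\xi\rangle\le\sigma^2$, that is,
$$\mathbf E\sum_j\frac{(\xi^{(j)})^2}{|x^{(j)}|^{p-2}}\le(p-1)\sigma^2.$$
Such points are dense in $Q$. By lower semicontinuity, the bound holds on all of $Q$, with the convention $0/0=0$. A minibatch divides its left side by $\tau$.

Convexity of $t^{p/2}$ gives $|u|^p\ge|x|^p+\frac p2|x|^{p-2}(u^2-x^2)$ for scalars. Therefore
$$D_h(u,x)\ge\tfrac12\sum_j|x^{(j)}|^{p-2}(u^{(j)}-x^{(j)})^2.$$
By Young's inequality, the last expectation in (4) is at most $\bar\sigma^2/(2(\ell-L))\le\bar\sigma^2/\ell$. Summing (4) bounds the error by $\ell D_0/k+\bar\sigma^2/\ell$. ∎

## 4 Linear Speedup for Relatively Smooth Terms

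In Section 3 the constant $L$ controls only the average $f$. We now assume that, for some $L>0$,
$$|D_{f_i}(u,x)|\le LD_h(u,x)\qquad\text{for all }i\text{ and all }u,x\in Q.\tag{11}$$
This covers convex terms that are $L$-smooth relative to $h$, but the terms need not be convex. We place no further condition on $h$ or $Q$.

### 4.1 Algorithm

Assumption 2.1 controls a gradient only when it is applied at the point where it was computed. A parallel method that takes one step per gradient must apply gradients elsewhere. We handle this by making progress on an envelope of the terms, which requires no noise bound, and converting that progress into objective value with one fresh step at the end.

> **Algorithm 1: parallel relSGD**
>
> **Input:** $x_0$, parameters $\ell_j\ge2L$, weights $w_j>0$.
>
> **For** $j=0,1,\dots,N-1$:
> 1. Set $z_j=x_{\max\{0,\,j+1-\tau\}}$ and draw $i_j$ uniformly and independently.
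> 2. Set $x_{j+1}=\operatorname*{argmin}_{u\in Q}\{\langle\nabla f_{i_j}(z_j),u\rangle+LD_h(u,z_j)+\ell_jD_h(u,x_j)\}$.
>
> Draw $J\in\{0,\dots,N-1\}$ with probabilities proportional to $w_j$, and a fresh uniform index $i$.
>
> **Return** $\hat x=T_{\ell_J-L}(x_J,\nabla f_i(x_J))$.

Once $x_{t\tau}$ is known, so are $z_{t\tau},\dots,z_{t\tau+\tau-1}$. The loop therefore needs $k$ rounds, and Algorithm 1 is a $(k+1,\tau)$-method. Each update minimizes a multiple of $h$ plus a linear function, as an ordinary mirror step does.

### 4.2 Key lemmas

Define the averaged envelope
$$M_\ell(x)=\frac1m\sum_{i=1}^m\ \inf_{u\in Q}\{f_i(u)+\ell D_h(u,x)\},$$
and write $d_j=\mathbf ED_h(x_*,x_j)$.

**Lemma 4.1 (Progress on the envelope).** Under (11),
$$\mathbf EM_{\ell_j}(x_j)-f(x_*)\le(L-\mu)\,\mathbf ED_h(x_*,z_j)+\ell_jd_j-(\ell_j+L)d_{j+1}.$$

*Proof.* By (11), the function
$$U(u)=f_{i_j}(z_j)+\langle\nabla f_{i_j}(z_j),u-z_j\rangle+LD_h(u,z_j)$$
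majorizes $f_{i_j}$. The point $x_{j+1}$ minimizes $U+\ell_jD_h(\cdot,x_j)$, which is $(\ell_j+L)h$ plus an affine function. Its optimality condition gives
$$\begin{aligned}\inf_{u\in Q}\{f_{i_j}(u)+\ell_jD_h(u,x_j)\}&\le U(x_{j+1})+\ell_jD_h(x_{j+1},x_j)\\&\le U(x_*)+\ell_jD_h(x_*,x_j)-(\ell_j+L)D_h(x_*,x_{j+1}).\end{aligned}$$

Both $x_j$ and $z_j$ are determined by $i_0,\dots,i_{j-1}$. Conditionally on these indices, the left side has mean $M_{\ell_j}(x_j)$, and $U(x_*)$ has mean
$$f(z_j)+\langle\nabla f(z_j),x_*-z_j\rangle+LD_h(x_*,z_j)\le f(x_*)+(L-\mu)D_h(x_*,z_j).$$
Taking the full expectation finishes the proof. ∎

**Lemma 4.2 (The final step).** Assume (11) and Assumption 2.1. For $\ell\ge2L$ and uniform $i$, the point $y=T_{\ell-L}(x,\nabla f_i(x))$ satisfies
$$\mathbf Ef(y)\le M_\ell(x)+\frac{\sigma^2}{\ell-L}.$$

*Proof.* Relative smoothness of $f$, the inequality $\ell-L\ge L$ and identity (5) give
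$$\mathbf Ef(y)\le\mathbf E\big[f_i(x)+\langle\nabla f_i(x),y-x\rangle+(\ell-L)D_h(y,x)\big]+\frac{\sigma^2}{\ell-L}.$$
For each $i$, the point $y$ minimizes the bracket. So for every $u\in Q$ the bracket is at most
$$f_i(x)+\langle\nabla f_i(x),u-x\rangle+(\ell-L)D_h(u,x)\le f_i(u)+\ell D_h(u,x),$$
where we used $D_{f_i}\ge-LD_h$. Take the infimum over $u$ and average over $i$. ∎

### 4.3 Convergence rates

**Theorem 4.3 (Linear speedup).** Assume (11) and Assumption 2.1.

(i) With $\ell_j=2L+\sigma\sqrt{N/D_0}$ and $w_j=1$,
$$\mathbf Ef(\hat x)-f(x_*)\le\frac{3LD_0}k+2\sigma\sqrt{\frac{D_0}{\tau k}}.$$

(ii) If $\mu>0$, then with $\ell_j=2\tau L+\mu j/4$ and $w_j=\ell_{j+1}$,
$$\mathbf Ef(\hat x)-f(x_*)\le\frac{54L^2D_0}{\mu k^2}+\frac{18\sigma^2}{\mu\tau k}.$$

*Proof.* Let $W=\sum_{j<N}w_j$. The two lemmas give
$$W\big(\mathbf Ef(\hat x)-f(x_*)\big)\le\sum_{j<N}w_j\Big[(L-\mu)\mathbf ED_h(x_*,z_j)+\ell_jd_j-(\ell_j+L)d_{j+1}+\frac{\sigma^2}{\ell_j-L}\Big].\tag{12}$$
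The point $x_0$ serves as $z_j$ for $j<\tau$. For $t\ge1$, the point $x_t$ serves as $z_j$ only for $j=t+\tau-1$.

(i) Write $\ell$ for the common value of $\ell_j$. Every $d_t$ with $t\ge1$ has a nonpositive coefficient in (12), and $d_0$ has coefficient at most $\ell+\tau L$. The error is thus at most $(\ell+\tau L)D_0/N+\sigma^2/(\ell-L)$, which implies the claim.

(ii) For $t\ge1$, the coefficient of $d_t$ in (12) is at most
$$(L-\mu)\ell_{t+\tau}+\ell_{t+1}\ell_t-\ell_t(\ell_{t-1}+L)=\frac{(L-\mu)\mu\tau}4-\frac{\mu\ell_t}2\le0.$$
Since $\ell_1\le\ell_\tau\le9\tau L/4$, the coefficient of $d_0$ is at most
$$\ell_1\ell_0+\tau L\ell_\tau\le27\tau^2L^2/4.$$
Finally, $w_j/(\ell_j-L)\le9/4$ and $W\ge\mu N^2/8$. Divide (12) by $W$. ∎

The proof uses Assumption 2.1 only at the parameters $\ell_j-L$. The noise terms have the order of the classical statistical rates for $k\tau$ samples [22].

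## 5 Minibatching and the Symmetry Measure

We now drop (11) and return to plain minibatching. Let $V_\tau$ be the noise level (2) with $g$ replaced by an average of $\tau$ independent copies. The symmetry measure [3], which [1] uses for coordinate descent, is
$$\alpha(h)=\inf_{u\ne x}\frac{D_h(u,x)}{D_h(x,u)}.$$
For $1<p<2$, let $\alpha_p$ be the symmetry measure of $|t|^p$ on $\mathbb R$. The appendix shows that $0<\alpha_p<p-1$ and proves the following lemma.

**Lemma 5.1 (Growth).** Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Suppose that $D_\Phi(u,v)\ge\alpha_pD_\Phi(v,u)$ for all $u,v$. Then, for all $u,v$:

(a) $(1+\alpha_p)\Phi(v)\le\langle\nabla\Phi(v),v\rangle\le(1+1/\alpha_p)\Phi(v)$;

(b) $D_\Phi(u+\lambda v,u)\le C_p\lambda^p\big(\Phi(u)+\Phi(v)\big)$ for $0\le\lambda\le1$.

**Theorem 5.2 (Noise of a minibatch).** Let $Q=\mathbb R^n$, $1<p<2$ and $\alpha(h)\ge\alpha_p$. For all $x$, $\ell>0$ and $\tau\ge1$,
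$$V_\tau(x,\ell)\le C_p\,\tau^{1-p}\,V(x,\ell).$$
The exponent cannot be improved, even for $n=1$.

*Proof.* Lemma 5.1(a), applied to $D_h(\cdot,0)$, shows that $h$ grows superlinearly. Hence its conjugate $h^*$ is finite and differentiable, and $\nabla h^*=(\nabla h)^{-1}$. The identity $D_{h^*}(\nabla h(x),\nabla h(u))=D_h(u,x)$ gives $\alpha(h^*)=\alpha(h)$.

Put
$$\theta=\nabla h(x)-\frac{\nabla f(x)}\ell,\qquad\xi=\frac{\nabla f(x)-g}\ell,\qquad\Phi(v)=D_{h^*}(\theta+v,\theta).$$
Then $V(x,\ell)=\ell^2\,\mathbf E\langle\nabla\Phi(\xi),\xi\rangle$. Let $X_j=(\xi_1+\dots+\xi_j)/\tau$ for independent copies $\xi_j$ of $\xi$. The same formula holds for $V_\tau$, with $X_\tau$ in place of $\xi$.

Convexity gives $\mathbf E\Phi(X_j)\le\mathbf E\Phi(\xi)$ for $j\le\tau$. Since $\mathbf E\xi=0$, Lemma 5.1(b) yields
$$\mathbf E\Phi(X_\tau)=\sum_{j=0}^{\tau-1}\mathbf ED_\Phi\Big(X_j+\frac{\xi_{j+1}}\tau,\,X_j\Big)\le2C_p\,\tau^{1-p}\,\mathbf E\Phi(\xi).$$
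Lemma 5.1(a) turns this into the stated inequality.

For sharpness, take $h(x)=|x|^q/q$ with $1/p+1/q=1$. Its conjugate is $|\theta|^p/p$, so $\alpha(h)=\alpha_p$. Take $m=2\tau$, $f_1(x)=x$, $f_2(x)=-x$, and let the other terms vanish. Then $V(0,\ell)=\ell^{2-p}/\tau$. A minibatch contains exactly one nonzero gradient with probability at least $1/e$, so $V_\tau(0,\ell)\ge\ell^{2-p}\tau^{-p}/e$. ∎

Consequently, minibatch relSGD satisfies the bounds of Section 2.2 with $C_p\sigma^2/\tau^{p-1}$ in place of $\sigma^2$. Every $h$ with $0<\alpha(h)<1$ qualifies with $p=1+\alpha(h)$. The hypothesis $Q=\mathbb R^n$ cannot be removed, because the reference function of Theorem 3.2 has symmetry measure $\alpha_p$.

## 6 Conclusions and Extensions

A bound on the relative noise level gives the usual sequential rates, but by itself it guarantees no parallel speedup. Relative smoothness of the individual terms restores linear speedup in every geometry. Without constraints, any positive symmetry measure restores a polynomial speedup. Two questions remain open.

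- **Convex terms.** The exceptional term in Section 3 is not convex. We do not know whether linear speedup is possible when all terms are convex but $L$ controls only their average.
- **Unconstrained problems.** Theorem 5.2 is sharp as a comparison at a fixed point and stepsize. It does not determine the best rate over all parallel methods under Assumption 2.1.

## References

[1] F. Hanzely, P. Richtárik. Fastest rates for stochastic mirror descent methods. arXiv:1803.07374. Numbering follows the March 2018 version.

[2] B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC, 2011.

[3] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.

[4] H. Lu, R. Freund, Yu. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.

[5] R.-A. Dragomir, M. Even, H. Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. ICML, 2021.

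[6] H. Hendrikx. Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213.

[7] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.

[8] J. Aguirre, D. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476.

[9] P. Latafat, A. Themelis, M. Ahookhosh, P. Patrinos. Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity. SIAM J. Optim., 2022.

[10] S. Chraibi, F. Iutzeler, J. Malick, A. Rogozin. Delay-tolerant distributed Bregman proximal algorithms. arXiv:2404.17190.

[11] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. NIPS, 2013.

[12] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

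[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[14] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[15] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. COLT, 2019.

[16] Z. Nie, A. Shyam, B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[18] N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. System Sci., 1994.

[19] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

[20] G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.

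[21] M. Nilsson, P. Giselsson. The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296.

[22] A. Nemirovsky, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

## Appendix: Proof of Lemma 5.1

Let $\psi$ be convex and differentiable on $\mathbb R$, and let $\nu$ be the atomless measure $d\psi'$. For $x<y$,
$$D_\psi(x,y)=\int_x^y(s-x)\,d\nu(s),\qquad D_\psi(y,x)=\int_x^y(y-s)\,d\nu(s).\tag{13}$$

### A.1 The extremal pair for $|t|^p$

Let $\psi(t)=|t|^p$, so that $\nu$ has density proportional to $|s|^{p-2}$. Up to scaling and reflection, every pair of distinct points is $\{z,1\}$ with $-1\le z<1$. Put $r(z)=D_\psi(z,1)/D_\psi(1,z)$.

The density at a point to the right of the midpoint of $[z,1]$ is at most the density at its mirror image. Thus $r(z)\le1$ by (13), and $\alpha_p=\inf_zr(z)$.

For $z\ge0$, map $[z,1]$ affinely onto $[0,1]$. The density becomes proportional to $(s+z/(1-z))^{p-2}$, whose ratio to $s^{p-2}$ is nondecreasing. Its barycenter is therefore no smaller than for $z=0$, so $r(z)\ge r(0)=p-1$.

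For $0\le\rho\le1$,
$$r(-\rho)=\frac{p-1+p\rho+\rho^p}{1+p\rho^{p-1}+(p-1)\rho^p}.$$
This function is positive and continuous, is less than $p-1$ for small $\rho>0$, and equals $1$ at $\rho=1$. Hence $0<\alpha_p<p-1$, and $\alpha_p=r(-\rho)$ for some $\rho\in(0,1)$. Fix this $\rho$ and write $\alpha=\alpha_p$.

### A.2 Part (a) and two consequences

Part (a) follows from $\langle\nabla\Phi(v),v\rangle=D_\Phi(v,0)+D_\Phi(0,v)$ and $D_\Phi(v,0)=\Phi(v)$. Integrating it along a ray gives
$$\Phi(tv)\le t^{1+1/\alpha}\Phi(v)\qquad(t\ge1).\tag{14}$$

Next let $\varphi(t)=\Phi(tv)$ and $\epsilon=\alpha/2$. Convexity gives $-\varphi'(-\epsilon)\ge\varphi(-\epsilon)/\epsilon$, and hence $D_\varphi(1,-\epsilon)\ge\varphi(-\epsilon)/\epsilon$. Therefore
$$2\varphi(-\epsilon)\le\alpha D_\varphi(1,-\epsilon)\le D_\varphi(-\epsilon,1)\le\varphi(-\epsilon)+2\varphi'(1).$$
Together with part (a) and (14), this gives
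$$\Phi(-v)\le C_p\Phi(v).\tag{15}$$

### A.3 Part (b)

Define
$$\psi(t)=\Phi(u+tv)+\Phi(u-tv)-2\Phi(u)=D_\Phi(u+tv,u)+D_\Phi(u-tv,u).$$
This function is even and satisfies the hypotheses of the lemma on $\mathbb R$. By convexity, (14) and (15), we have $\psi(1)\le C_p(\Phi(u)+\Phi(v))$. It remains to prove that $\psi(\lambda)\le C_p\lambda^p\psi(1)$ for $0<\lambda\le1$.

Let $\nu=d\psi'$ and $\beta=(\alpha-\rho)/(1+\alpha)$. By (13), the inequality $D_\psi(-\rho t,t)\ge\alpha D_\psi(t,-\rho t)$ says that $\int_{-\rho t}^t(s-\beta t)\,d\nu(s)\ge0$. Since $\nu$ is even, this reads
$$\int_0^\infty\chi(s/t)\,d\nu(s)\ge0\quad(t>0),\qquad\chi(s)=(s-\beta)\mathbf 1_{s\le1}-(s+\beta)\mathbf 1_{s\le\rho}.\tag{16}$$

For $|t|^p$, equality holds in (16) by the choice of $\rho$. Thus $\int_0^1\chi(s)s^{p-2}ds=0$, and $\beta$ is the barycenter of $|s|^{p-2}ds$ on $[-\rho,1]$. In particular, $0<\beta<1$.

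Put $K(x)=-\int_0^x\chi(s)s^{p-2}ds$ and $c=2\beta/(p-1)$. On $(0,1]$ the function $\chi$ changes sign once, from negative to positive. It is at least $-2\beta$ everywhere and equals $-2\beta$ on $(0,\rho]$. Consequently,
$$0\le K(x)\le cx^{p-1},\qquad K(x)=cx^{p-1}\ \text{ for }x\le\rho,\qquad K(x)=0\ \text{ for }x\ge1.$$

Integrate (16) against $t^{-p}dt$ over $[\lambda,1]$. Since
$$\int_\lambda^1\chi(s/t)\,t^{-p}dt=s^{1-p}\big(K(s)-K(s/\lambda)\big),$$
we obtain
$$c\lambda^{1-p}\psi'(\rho\lambda)\le\int_0^\infty s^{1-p}K(s/\lambda)\,d\nu(s)\le\int_0^\infty s^{1-p}K(s)\,d\nu(s)\le c\,\psi'(1).$$
Hence $\psi'(\lambda)\le(\lambda/\rho)^{p-1}\psi'(1)$ for $\lambda\le\rho$. The same bound holds for $\rho\le\lambda\le1$, because $\psi'$ is nondecreasing. Finally, convexity and part (a) give
$$\psi(\lambda)\le\lambda\psi'(\lambda)\le\rho^{1-p}(1+1/\alpha)\,\lambda^p\,\psi(1).\qquad∎$$
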